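# The exact dimension loss of two-dimensional random projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-dimensional random projection compresses an $n\times n$ image $X$ to the $m\times m$ array $AXB^T$, at a small fraction of the cost of an unstructured projection. This paper determines what is lost in return, for arbitrary signal models. An unstructured projection retains $\min\{d,m^2\}$ of the $d$ dimensions of any model. We prove that the two-dimensional scheme retains at least $f(d)$, where $f$ is an explicit staircase function. For every $d$ there is a model on which no choice of $A$ and $B$ retains more. The same problem is solved for Kronecker products of any number of factors. We also prove that the two schemes retain equally much whenever each row and column of the model has dimension at most $m/4$. As a consequence, we obtain the exact minimax exponent for the number of images that can be classified after projection at low noise.

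**Keywords:** Random projection; Kronecker product; Hausdorff dimension; Compressive classification

## 1. Introduction

Collections of images usually have far fewer degrees of freedom than pixels. Random projection exploits this without any knowledge of the collection, and the projection theorem of Marstrand and Mattila gives the most general reason for its success [2,3]. A typical linear map with $M$ outputs sends a set of dimension $d$ to a set of dimension $\min\{d,M\}$, whether the set is a union of subspaces, a manifold or a fractal. Dimension, in turn, governs analog compression [4] and the number of signals that can be told apart at low noise.

An unstructured projection (1D-RP) is too expensive for large images. Eftekhari, Babaie-Zadeh and Abrishami Moghaddam [1] therefore studied two-dimensional random projection (2D-RP), $Y=AXB^T$. Their guarantees, for finite sets and sparse images, ask for many more measurements than those for 1D-RP, whereas their experiments show little difference. Other analyses treat particular sparsity models [5,6]. This leaves a basic question: how much of an *arbitrary* model survives 2D-RP, and when does as much survive as under 1D-RP?

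In geometric terms, this is a restricted projection problem (see [7] for a survey). Known results include bounds that use only the number of parameters of a family of projections [8], and conditions under which a family loses nothing [9,10]. Kronecker products have few parameters, and they do lose dimension. Brascamp–Lieb inequalities such as [11] give bounds that are affine in $d$, and here no such bound can exceed $dm^2/n^2$. The closest results are those of Zahl [12] and Gan [13] on unions of lines and planes, which settled conjectures of Oberlin and Héra by multilinear Kakeya methods. They correspond to the one-sided projection $X\mapsto a^TX$ with a single row.

In this paper, the worst-case loss is found exactly, for all sizes, all dimensions and any number of Kronecker factors. For square images and $d\ge n$, the retained dimension is of order $\min\{m^2,dm/n\}$. Thus the compression ratio $m/n$ is paid only once, although both sides of the image are compressed. Two applications of a sharp one-sided theorem would pay it twice. We then show that the extra loss disappears when no single row or column carries many degrees of freedom, which offers an explanation for the favorable experiments of [1].

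Section 2 recalls the unstructured case, and Section 3 states the main results. Section 4 applies them to classification and reconstruction, and Section 5 gives examples. The proofs are in the appendices.

## 2. 1D random projection

By a *model* we mean a compactly supported Borel probability measure $\mu$ on a Euclidean space. Its image under a linear map $\pi$ is denoted by $\pi\mu$. We write $\mathcal B(x,\delta)$ for a closed ball, $\dim_H$ for Hausdorff dimension, and $[n]=\{1,\dots,n\}$. Matrices carry the Frobenius norm.

**Definition 1.** The dimension of $\mu$ at $x$ is

$$d(\mu,x)=\liminf_{\delta\to0}\frac{\log\mu(\mathcal B(x,\delta))}{\log\delta}.$$

For a smooth distribution on a $d$-dimensional manifold, this equals $d$ almost everywhere. The following form of the projection theorem is our benchmark.

**Theorem 1** (Hunt and Kaloshin [14]). *Let $\mu$ be a model on $\mathbb R^N$. For almost every $D\in\mathbb R^{M\times N}$, we have $d(D\mu,Dx)=\min\{d(\mu,x),M\}$ for $\mu$-almost every $x$.*

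For matrices, "almost every" refers to Lebesgue measure. Such statements hold with probability one for Gaussian matrices, and for any random matrices with a joint density. Since only row spaces matter, they also hold for uniformly random orthoprojectors. They cannot hold for Bernoulli matrices, which take finitely many values.

## 3. 2D random projection

Let $\pi X=AXB^T$, where $A\in\mathbb R^{m_1\times n_1}$, $B\in\mathbb R^{m_2\times n_2}$ and $1\le m_l\le n_l$.

One source of loss is easy to see. The images supported on the union of $a$ rows and $b$ columns form a space of dimension $an_2+bn_1-ab$. For $a<m_1$ and $b<m_2$, every $\pi$ maps it to a space of dimension at most $am_2+bm_1-ab$. Each further free pixel adds at most one dimension to the output. For $0\le d\le n_1n_2$, this suggests defining

$$f(d)=\min\Big\{m_1m_2,\ \min_{\substack{0\le a<m_1\\0\le b<m_2}}\max\big\{am_2+bm_1-ab,\ \ d-a(n_2-m_2)-b(n_1-m_1)\big\}\Big\},\tag{1}$$

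with $a,b$ integers. Our main result, proved in Appendix A, is that no model behaves worse than these examples, however curved or irregular it may be.

**Theorem 2.**

*(a) Let $\mu$ be any model on $\mathbb R^{n_1\times n_2}$. For almost every $(A,B)$,*

$$d(\pi\mu,\pi X)\ge f\big(d(\mu,X)\big)\quad\text{for $\mu$-almost every }X.$$

*Likewise, every Borel set $E$ satisfies $\dim_H\pi E\ge f(\dim_HE)$ for almost every $(A,B)$.*

*(b) For every $d\in[0,n_1n_2]$, there is a model $\mu_d$ that has dimension $d$ at every point of its support $E_d$, such that $\dim_HE_d=d$ and $\dim_H\pi E_d\le f(d)$ for all $(A,B)$.*

In the square case, only $r=a+b$ matters, and (1) becomes

$$f(d)=\min\Big\{m^2,\ \min_{0\le r\le2m-2}\max\big\{mr-\lfloor r^2/4\rfloor,\ d-r(n-m)\big\}\Big\}.\tag{2}$$

The graph of $f$ alternates between rises of slope one and plateaus of length $n-m$, until it reaches $m^2$. We have $f(d)=\min\{d,m\}$ for $d\le n$. Comparing $r$ with $d/n$ in (2) gives

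$$\min\{m^2,\ dm/(2n)\}\le f(d)\le\min\{m^2,\ 2dm/n\}\qquad(d\ge n).$$

The theorem extends to videos and other arrays with $K$ modes. Put

$$Q=[n_1]\times\dots\times[n_K],\qquad Q_0=[m_1]\times\dots\times[m_K],$$

and let $\pi=A_1\otimes\dots\otimes A_K:\mathbb R^Q\to\mathbb R^{Q_0}$, where $A_l\in\mathbb R^{m_l\times n_l}$. Entrywise minima and maxima are denoted by $\wedge$ and $\vee$.

**Definition 2.** A set $\lambda\subset Q$, possibly empty, is a *down-set* if $i\in\lambda$ and $j\le i$ entrywise imply $j\in\lambda$. The *extension* of a down-set $\lambda\subset Q_0$ is

$$\hat\lambda=\{i\in Q:\ i\wedge(m_1,\dots,m_K)\in\lambda\}.$$

**Theorem 3.** *Both parts of Theorem 2 hold for $\pi=A_1\otimes\dots\otimes A_K$ and $0\le d\le|Q|$, with*

$$f(d)=\min_{\lambda}\ \max\big\{|\lambda|,\ d-|\hat\lambda|+|\lambda|\big\},\tag{3}$$

*where $\lambda$ ranges over the down-sets in $Q_0$.*

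For $K=1$, this is the classical theorem. For $K=2$, $m_1=1$ and $m_2=n_2$, it gives $f(jn_1+\beta)=j+\min\{1,\beta\}$ for $0\le\beta<n_1$. This is the slice-by-slice form of the bounds of Zahl and Gan. Our proof does not use their results or any multilinear inequality.

The extremal models concentrate their freedom in a few rows and columns. In [1], such concentration is excluded for sparse images by limiting the number of nonzero entries in each row and column. The corresponding condition for general models uses the Assouad dimension.

**Definition 3.** A set has *Assouad dimension* at most $k$ if, for each $\gamma>k$, there is $C$ such that its intersection with any ball of radius $\rho'$ is covered by $C(\rho'/\rho)^\gamma$ balls of radius $\rho$, for all $\rho\le\rho'$. A set $E$ of images has *line dimensions* $(k_1,k_2)$ if, as $X$ ranges over $E$, each fixed column ranges over a set of Assouad dimension at most $k_1$, and each fixed row over a set of Assouad dimension at most $k_2$.

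The next result is proved in Appendix B.

**Theorem 4.** *Let $E$ be compact with line dimensions $(k_1,k_2)$, where*

$$k_1+k_2\le\kappa:=\frac{m_1m_2}{m_1+m_2-1}.\tag{4}$$

*For every model $\mu$ on $E$ and almost every $(A,B)$,*

$$d(\pi\mu,\pi X)=\min\{d(\mu,X),\,m_1m_2\}\quad\text{for $\mu$-almost every }X.$$

*Also, $\dim_H\pi E=\min\{\dim_HE,m_1m_2\}$ for almost every $(A,B)$.*

In the square case, (4) holds when $k_1,k_2\le m/4$. Table 1 summarizes the comparison.

**Table 1.** Projection of $n\times n$ images to $m^2$ measurements, $m<n$.

| | 1D-RP | 2D-RP |
|---|---|---|
| Stored matrix entries | $m^2n^2$ | $2mn$ |
| Dimension retained from the worst model | $\min\{d,m^2\}$ | $f(d)$ |
| Largest $d$ that is always preserved | $m^2$ | $m$ |
| Dimension retained if $k_1,k_2\le m/4$ | $\min\{d,m^2\}$ | $\min\{d,m^2\}$ |

## 4. Applications of 2D random projection

### 4.1. 2D compressive classification

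We use the observation model of [1]. A known database $X_1,\dots,X_L$ is drawn independently from $\mu$. One member $X_T$ is chosen uniformly, and we observe

$$Y=A(X_T+\sigma N)B^T,$$

where $N$ has independent standard Gaussian entries. The nearest neighbor rule returns the index $l$ that minimizes $\|Y-AX_lB^T\|$. We set $L=\lceil\sigma^{-R}\rceil$ and ask how large the exponent $R>0$ may be as $\sigma\to0$. The answer is proved in Appendix C.

**Theorem 5.**

*(a) Suppose that $d(\mu,X)\ge d$ almost everywhere and $R<f(d)$. For almost every $(A,B)$, the error probability of the nearest neighbor rule tends to zero. Under the hypothesis of Theorem 4, this holds for all $R<\min\{d,m_1m_2\}$.*

*(b) If $\mu=\mu_d$ and $R>f(d)$, the error probability of every classifier tends to one. This remains true when $A$ and $B$ depend on $\sigma$ and on the database.*

Hence $f(d)$ is the exact minimax exponent. In the worst case, two-sided projections learned from the data achieve the same exponent as random ones.

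### 4.2. 2D-signal reconstruction

When the line dimensions are small, one measurement per degree of freedom also suffices to identify an image. The proof is in Appendix D.

**Theorem 6.** *Let $E$ be compact, with Assouad dimension less than $m_1m_2$ and with line dimensions satisfying $k_1+k_2<\kappa$. Fix $X\in E$. For almost every $(A,B)$, the only $Z\in E$ with $AZB^T=AXB^T$ is $Z=X$.*

## 5. Examples

**The worst case.** Table 2 evaluates (2) for $n=256$ and $m=32$. It also lists the result of applying the sharp one-sided bound $jn+\beta\mapsto jm+\min\{m,\beta\}$ first to $A$ and then to $B$.

**Table 2.** Guaranteed dimension after projection to $1024$ measurements.

| $d$ | 32 | 256 | 1024 | 4096 | 8192 | 16384 |
|---|---|---|---|---|---|---|
| One-sided bound, used twice | 32 | 32 | 32 | 64 | 128 | 256 |
| 2D-RP, exact | 32 | 32 | 128 | 472 | 799 | 1024 |
| 1D-RP, exact | 32 | 256 | 1024 | 1024 | 1024 | 1024 |

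**Models without loss.** Bounded images with at most $k$ nonzero entries in each row and column have line dimensions $(k,k)$. So do bounded images whose rows and columns are piecewise constant with at most $k$ pieces. If a model with these line dimensions has dimension $d\ge16k^2$, then $m^2\ge d$ already implies (4). In that case 2D-RP preserves the dimension for exactly the same values of $m$ as 1D-RP.

**The constant in Theorem 4.** Let $m/2<k<m$ and $n\ge2k$. Consider bounded images supported on two disjoint diagonal $k\times k$ blocks. The corresponding column spans of a generic $A$ meet in dimension $2k-m$, as do those of $B$. The projected model therefore has dimension

$$2k^2-(2k-m)^2=m^2-2(m-k)^2<\min\{2k^2,m^2\}.$$

Thus $m/4$ cannot be replaced by $cm$ with $c>1/2$.

## 6. Conclusions

The worst-case dimension loss of a Kronecker projection has been determined for arbitrary models and any number of factors. For images, it is attained by models that fill a few rows and columns, and it is no larger than that of 1D-RP when all line dimensions are at most $m/4$. The best constant in the latter statement lies between $1/4$ and $1/2$ and is not determined here. All results concern the limit of fine resolution with fixed matrix sizes, and Theorem 6 does not provide an efficient decoder.

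## Appendix A. Proof of Theorems 2 and 3

We record the information carried by the measurements when each one is read to its own precision. Lemma 1 shows that this function obeys three inequalities. Lemma 2, which is deterministic, finds a down-set that accounts for all the loss.

Several ingredients have precedents. Estimate (A.2) is a localized form of Kaufman's argument [15]. Pointwise information profiles and the selection of an extremal scale appear in [16,17]. The down-sets are suggested by the Borel-fixedness of generic initial ideals [18, Section 15.9].

Let $e_i$, $i\in Q$, be the unit vectors of $\mathbb R^Q$, and let $1_S$ be the indicator of $S\subset Q$. Fix a mode $h$ and distinct $\alpha,\beta\in[n_h]$. Each index $j$ with $j_h=\alpha$ has a *partner* $j'$, obtained by changing $j_h$ to $\beta$. We call $i$ *leading* at $t\in\mathbb R^Q$ if $i_h=\alpha$ and

$$t_i-t_{i'}=\max_{j:\,j_h=\alpha}(t_j-t_{j'})\ge0.$$

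A *profile* is a function $F:[0,1]^Q\to\mathbb R$ with $F(0)=0$ that satisfies the following, whenever $u\ge0$ and the arguments lie in the cube.

- **(P1)** $0\le F(t+ue_i)-F(t)\le u$.
- **(P2)** $F(s\vee t)+F(s\wedge t)\le F(s)+F(t)$.
- **(P3)** For every choice of $h,\alpha,\beta$, if $i$ is leading at $t$, then
$$F(t+ue_i)\ge\min_{0\le g\le u}\big\{F(t+ge_i+ge_{i'})+u-g\big\}.$$

**Lemma 1.** *For almost every $(A_1,\dots,A_K)$ and $\mu$-almost every $x$, there is a profile $F$ with*

$$F(1_{Q_0})\le d(\pi\mu,\pi x),\qquad F(\tau1_Q)\ge\tau\,d(\mu,x)\quad(0\le\tau\le1).$$

**Proof.** Regard $A_l$ as the first $m_l$ rows of a square matrix $G_l$. Write $G=(G_1,\dots,G_K)$ and $Gx=(G_1\otimes\dots\otimes G_K)x$, so that $\pi x$ is the restriction of $Gx$ to $Q_0$. For a vector $t$ of nonnegative integers, put

$$P_t(G,x)=\mu\{z:\ \lfloor2^{t_j}(Gz)_j\rfloor=\lfloor2^{t_j}(Gx)_j\rfloor\text{ for all }j\in Q\},$$

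$$P_t^*(G,x)=\mu\{z:\ |(Gz-Gx)_j|\le2\cdot2^{-t_j}\text{ for all }j\in Q\}.$$

For each $G$, summation over dyadic cells of positive measure gives

$$\int\frac{P_t^*}{P_t}\,d\mu\le5^{|Q|},\qquad\int\frac{2^{-u}P_t}{P_{t+ue_i}}\,d\mu\le1,\qquad\int\frac{P_sP_t}{P_{s\vee t}P_{s\wedge t}}\,d\mu\le1.\tag{A.1}$$

The first bound counts neighboring cells, and the second counts subcells. The third integral is at most $\sum_C\mu(C)^{-1}\sum\mu(C')\mu(C'')=1$, where $C$ runs over the $(s\wedge t)$-cells and $C',C''$ over the $s$-cells and $t$-cells inside $C$.

We need a fourth estimate. Let $i$ be leading at the integer vector $t$, and let $u\ge0$ be an integer. Set $v=t_i-t_{i'}$ and $t^g=t+ge_i+ge_{i'}$. Let $G^\theta$ arise from $G$ by adding $\theta$ times row $\beta$ of $G_h$ to its row $\alpha$. We claim that, for every interval $I$ of length $2^{-v}$ and every $\theta'\in I$,

$$\frac1{|I|}\int_IP_{t+ue_i}(G^\theta,x)\,d\theta\le4\sum_{g=0}^u2^{g-u}P^*_{t^g}(G^{\theta'},x).\tag{A.2}$$

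Consider a point $z$ that is counted on the left for some $\theta\in I$, and put $w=G(z-x)$. The entries of $G^\theta(z-x)$ are $w_j+\theta w_{j'}$ when $j_h=\alpha$, and $w_j$ otherwise. Let $g\in\{0,\dots,u\}$ be largest with $|w_{i'}|\le2^{-t_{i'}-g}$. It does not depend on $\theta$.

Every entry $j$ of $G^\theta(z-x)$ has modulus at most $2^{-t^g_j}$. Passing from $\theta$ to $\theta'$ changes an entry with $j_h=\alpha$ by at most $2^{-v-t^g_{j'}}$. This is at most $2^{-t^g_j}$, because $i$ is leading. Hence $z$ is counted in $P^*_{t^g}(G^{\theta'},x)$.

If $g<u$, then $|w_{i'}|>2^{-t_{i'}-g-1}$. The condition $|w_i+\theta w_{i'}|\le2^{-t_i-u}$ then confines $\theta$ to a set of length at most $4\cdot2^{g-u}|I|$. For $g=u$, the same bound is trivial within $I$. Fubini's theorem proves (A.2).

Partition $[0,1]$ into intervals of length $2^{-v}$. By (A.2), the ratio

$$P_{t+ue_i}\Big/\sum_{g=0}^u2^{g-u}P^*_{t^g},\tag{A.3}$$

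evaluated at $(G^\theta,x)$ with $0/0=0$, has integral at most $4$ over $\theta\in[0,1]$.

The number of ratios in (A.1) and (A.3) with all parameters at most $\nu$ is polynomial in $\nu$. By Markov's inequality and the Borel–Cantelli lemma, for almost every $(G,x)$ all of them are at most $2^{\sqrt\nu}$ once $\nu$ is large. For (A.3), this is first obtained at $(G^\theta,x)$, for every $G$ and almost every $(\theta,x)$. It follows for almost every $(G,x)$ because $G\mapsto G^\theta$ preserves Lebesgue measure.

Fix such a pair, with all $G_l$ invertible and all $P_t>0$. The assertion of the lemma is unaffected by rescaling the $A_l$. It therefore suffices to treat $G$ so small that $\|Gz-Gx\|\le1$ on the support of $\mu$. Define

$$F_\nu(t)=-\nu^{-1}\log_2P_{\lfloor\nu t\rfloor}(G,x),\qquad t\in[0,1]^Q.$$

These functions are nondecreasing, $F_\nu(0)\to0$, and $|F_\nu(s)-F_\nu(t)|\le\|s-t\|_1+o(1)$ uniformly. Choose a sequence of radii $2^{-\nu}$ that realizes the lower limit defining $d(\pi\mu,\pi x)$. Along a subsequence, $F_\nu$ converges uniformly to a function $F$.

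The second and third ratios in (A.1) give (P1) and (P2). The first ratio and (A.3) give (P3). In this last step, rounding may leave some differences $\lfloor\nu t_j\rfloor-\lfloor\nu t_{j'}\rfloor$ one unit above that of $i$. Lowering those coordinates $j$ by one makes $i$ leading again and does not affect the limit.

Finally,

$$\pi\mu(\mathcal B(\pi x,2^{-\nu}))\le P^*_{\nu1_{Q_0}}\le2^{\sqrt\nu}P_{\nu1_{Q_0}},$$

which proves the first inequality of the lemma. The second holds because a cell for $\lfloor\nu\tau\rfloor1_Q$ has diameter $O(2^{-\nu\tau})$. □

**Lemma 2.** *For every profile $F$, there are a down-set $\lambda\subset Q_0$ and $\varepsilon\in(0,1)$ such that*

$$F(1_{Q_0})-F((1-\varepsilon)1_{Q_0})\ge\varepsilon|\lambda|,\tag{A.4}$$

$$F(1_Q)-F(1_{Q_0})\le|\hat\lambda|-|\lambda|.\tag{A.5}$$

**Proof.** Call the step $(t,i,u)$ *full* if its increment $F(t+ue_i)-F(t)$ equals $u$. By (P2), the increment does not increase when coordinates of $t$ other than $i$ are raised. In particular, such raising preserves both non-full steps and zero increments.

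*Step 1: a consequence of (P3).* If $i$ is leading at $t$ and $(t,i,u)$ is not full, then there is $g\in(0,u]$ with

$$F(t+ge_i+ge_{i'})=F(t+ge_i)<F(t)+g.\tag{A.6}$$

Indeed, $\phi(g)=F(t+ge_i)-g$ is nonincreasing, and $\psi(g)=F(t+ge_i+ge_{i'})-g$ is at least $\phi(g)$. A minimizer $g$ in (P3) satisfies

$$\phi(u)\ge\psi(g)\ge\phi(g)\ge\phi(u).$$

These numbers are therefore equal. They are less than $\phi(0)$, which gives $g>0$ and (A.6).

*Step 2: definition of $\lambda$.* For $0\le l\le K$, put

$$Q_l=[n_1]\times\dots\times[n_l]\times[m_{l+1}]\times\dots\times[m_K].$$

Let $\prec$ be the lexicographic order. For $i\in Q_l$, let $t(l,i,\varepsilon)$ be the vector that equals $1$ on $\{j\in Q_l:j\prec i\}$, equals $1-\varepsilon$ on the rest of $Q_l$, and vanishes outside $Q_l$. Define

$$\lambda_l=\{i\in Q_l:\ (t(l,i,\varepsilon),i,\varepsilon)\text{ is full for all sufficiently small }\varepsilon>0\},$$

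and set $\lambda=\lambda_0$. Raising the coordinates of $Q_0$ from $1-\varepsilon$ to $1$ in lexicographic order proves (A.4). For $i\in Q_0$, we have $t(0,i,\varepsilon)\le t(l,i,\varepsilon)$ with equality at $i$. Hence

$$\lambda_l\cap Q_0\subset\lambda.\tag{A.7}$$

*Step 3: each $\lambda_l$ is a down-set.* Let $i,i'\in Q_l$ differ only in mode $h$, with $i_h=\alpha$ and $i'_h=\beta=\alpha+1$. Suppose that $i\notin\lambda_l$. There are arbitrarily small $\varepsilon$ for which $(t(l,i,\varepsilon),i,\varepsilon)$ is not full.

For such an $\varepsilon$, obtain $t$ from $t(l,i,\varepsilon)$ by raising to $1$ the partners of all $j\in Q_l$ with $j_h=\alpha$ and $j\prec i$. The step $(t,i,\varepsilon)$ is still not full. Now $t_j\le t_{j'}$ for all pairs of partners, and $t_i=t_{i'}=1-\varepsilon$, so $i$ is leading. By (A.6) and (P1), the step $(t,i',\varepsilon)$ is not full.

Since $j\prec i$ implies both $j\prec i'$ and $j'\prec i'$, we have $t\le t(l,i',\varepsilon)$, with equality at $i'$. It follows that $i'\notin\lambda_l$.

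*Step 4: the cost of one more slice.* Fix $l\ge1$ and $\beta\in[n_l]$ with $\beta>m_l$. Take partners with $h=l$ and $\alpha=m_l$. Let

$$S=\{i\in Q_{l-1}:i_l=m_l\},\qquad D=S\setminus\lambda_{l-1},$$

and let $S',D'$ be their sets of partners. We claim that

$$F(1_{Q_{l-1}}+1_{S'})-F(1_{Q_{l-1}})\le|S\cap\lambda_{l-1}|.\tag{A.8}$$

Put $z(\tau)=1_{Q_{l-1}}+1_{S'\setminus D'}+\tau1_{D'}$. By (P1), the claim follows if $F(z(\tau))$ is constant on $[0,1]$. By continuity, it suffices to prove constancy on a right neighborhood of each $\tau<1$.

Fix such a $\tau$ and start from $z=z(\tau)$. We visit the elements of $D$ in lexicographic order, and raise the partner of each by a positive amount without changing $F(z)$.

Suppose that we have reached $i\in D$. As $i\notin\lambda_{l-1}$, there is $\varepsilon>0$, no larger than $1-\tau$ or any amount used so far, for which $(t(l-1,i,\varepsilon),i,\varepsilon)$ is not full. Let $t$ agree with $t(l-1,i,\varepsilon)$ on $Q_{l-1}$ and with the current $z$ elsewhere. Then $(t,i,\varepsilon)$ is not full, and

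$$t_i-t_{i'}=1-\varepsilon-\tau\ge0.$$

The other indices $j$ with $j_l=m_l$ fall into three groups.

- If $j\in D$ and $j\prec i$, then $t_j=1$ and $t_{j'}\ge\tau+\varepsilon$.
- If $j\in D$ and $j\succ i$, then $t_j=1-\varepsilon$ and $t_{j'}=\tau$.
- Otherwise $t_{j'}=1$ or $t_j=0$.

Thus $i$ is leading at $t$. By (A.6), there is $g\in(0,\varepsilon]$ for which the step $(t+ge_i,i',g)$ has zero increment. Since $t+ge_i\le z$ with equality at $i'$, we get $F(z+ge_{i'})=F(z)$. Replace $z$ by $z+ge_{i'}$ and continue.

At the end, $z\ge z(\tau+g_*)$ for some $g_*>0$, while $F(z)=F(z(\tau))$. Monotonicity gives the required constancy, and (A.8) follows.

*Step 5: summation.* Apply (P2) and (A.8) to all $\beta>m_l$. Then $F(1_{Q_l})-F(1_{Q_{l-1}})$ is at most the number of $j\in Q_l\setminus Q_{l-1}$ that fall in $\lambda_{l-1}$ when $j_l$ is changed to $m_l$. By Step 3 and (A.7), every such $j$ lies in $\hat\lambda$. Summing over $l$ bounds $F(1_Q)-F(1_{Q_0})$ by $|\hat\lambda\setminus Q_0|=|\hat\lambda|-|\lambda|$. □

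**Proof of Theorem 3(a).** Take $F$ from Lemma 1, put $d=d(\mu,x)$, and let $c>F(1_{Q_0})$. Choose $\tau\in[0,1]$ to minimize $F(\tau1_{Q_0})-c\tau$. The minimum is negative, so $\tau>0$. The function $\tilde F(t)=F(\tau t)/\tau$ is again a profile, and for all $\varepsilon\in(0,1)$,

$$\tilde F(1_Q)\ge d,\qquad\tilde F(1_{Q_0})<c,\qquad\tilde F(1_{Q_0})-\tilde F((1-\varepsilon)1_{Q_0})\le c\varepsilon.$$

Lemma 2, applied to $\tilde F$, gives a down-set with $|\lambda|\le c$ and $d-|\hat\lambda|+|\lambda|\le c$. Hence $f(d)\le c$. Letting $c$ decrease yields

$$f(d)\le F(1_{Q_0})\le d(\pi\mu,\pi x).$$

Now let $E$ be Borel and $0<s<\dim_HE$. Frostman's lemma [3] provides a model supported in $E$ with dimension at least $s$ everywhere. Its projection has dimension at least $f(s)$ almost everywhere, so $\dim_H\pi E\ge f(s)$ by the mass distribution principle. Let $s$ increase to $\dim_HE$ along a sequence and use the continuity of $f$. □

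**Proof of Theorem 3(b).** Let $\lambda$ attain the minimum in (3), and list $Q$ with the elements of $\hat\lambda$ first. Under $\mu_d$, the entries are independent. The first $\lfloor d\rfloor$ are uniform on $[0,1]$. If $d$ is not an integer, the next has the natural distribution on a self-similar Cantor set of dimension $d-\lfloor d\rfloor$. The others vanish. Balls of small radius $\delta$ centered on $E_d$ have measure comparable to $\delta^d$.

Factor $A_l=O_lU_l$, with $O_l$ square orthogonal and $U_l$ upper triangular. The map $U_1\otimes\dots\otimes U_K$ sends $e_i$ into the span of the $e_j$ with $j\le i\wedge(m_1,\dots,m_K)$. Therefore $\dim\pi(\mathbb R^{\hat\lambda})\le|\lambda|$.

The entries outside $\hat\lambda$ range over a set covered by $O(\delta^{-\max\{0,d-|\hat\lambda|\}})$ balls of radius $\delta$. Consequently, for $\delta\le1$,

$$\pi E_d\text{ is covered by }C\delta^{-f(d)}\text{ balls of radius }\delta,\tag{A.9}$$

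where $C$ depends on $\pi$ only through a bound on its norm. □

**Proof of Theorem 2.** Let $K=2$. The choice $\lambda=Q_0$ contributes $m_1m_2$ to (3). Any other down-set has $a<m_1$ complete rows and $b<m_2$ complete columns, and

$$|\hat\lambda|-|\lambda|=a(n_2-m_2)+b(n_1-m_1),\qquad|\lambda|\ge am_2+bm_1-ab.$$

Equality holds for the union of those rows and columns. Thus (3) reduces to (1). □

## Appendix B. Proof of Theorem 4

We may assume that $m_1\le m_2$, that $E$ has diameter at most one, and that $A,B$ are independent standard Gaussian matrices. Put $J=m_1+m_2-1$, so that $J\kappa=m_1m_2$.

Fix $X\in E$ and $\delta=2^{-\nu}$, $\nu\ge1$. For $Z\in E$, let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $W=Z-X$, padded with zeros. Let $\rho_r$ be the least power of two that is at least $\max\{\sigma_r,\delta\}$. The values $(\rho_1,\dots,\rho_J)$ divide $E$ into at most $(\nu+1)^J$ *classes*. Constants implied by $\lesssim$ do not depend on $X$, $\nu$ or the class.

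**Lemma 3.** *We have*

$$\mathbb E\exp\Big(-\frac{\|AWB^T\|^2}{2\delta^2}\Big)\lesssim\nu^{m_1}\prod_{r\le J}(\delta/\rho_r)^\kappa.$$

**Proof.** Let $\Xi$ be an independent standard Gaussian $m_1\times m_2$ matrix, with singular values $\xi_1\ge\dots\ge\xi_{m_1}$. In distribution, $AWB^T=\sum_r\sigma_ra_rb_r^T$ with independent standard Gaussian vectors $a_r,b_r$. The expectation in the lemma is therefore

$$\mathbb E\exp\big(\sqrt{-1}\,\langle\Xi,AWB^T\rangle/\delta\big)=\mathbb E\prod_{p,r}(1+\sigma_r^2\xi_p^2/\delta^2)^{-1/2}.$$

By the Wishart eigenvalue formula [19], the density of $(\xi_p)$ is proportional to

$$\prod_{p<p'}(\xi_p^2-\xi_{p'}^2)\prod_p\xi_p^{m_2-m_1}e^{-\xi_p^2/2}\ \le\ \prod_p\xi_p^{q_p-1}e^{-\xi_p^2/2},$$

where $q_p=m_1+m_2+1-2p$. Dropping the ordering leaves a product of one-dimensional integrals.

Set $L_r=\max\{1,\sigma_r/\delta\}$. In the integral with $q=q_p$, bound the factors with $r>q$ by one, and the others by $(1+\xi^2)^{1/2}(1+L_r^2\xi^2)^{-1/2}$. For $2\le r\le q$, use also $(1+L_r^2\xi^2)^{-1/2}\le1/(L_r\xi)$. The integral is then at most

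$$\frac1{L_2\cdots L_q}\int_0^\infty\frac{(1+\xi^2)^{q/2}e^{-\xi^2/2}}{(1+L_1^2\xi^2)^{1/2}}\,d\xi\lesssim\frac{\nu}{L_1\cdots L_q}.$$

The product over $p$ is $\lesssim\nu^{m_1}\prod_{r\le J}L_r^{-w_r}$, where $w_r=|\{p:q_p\ge r\}|$. Both $w_r$ and $L_r$ are nonincreasing, and $\sum_rw_r=\sum_pq_p=J\kappa$. Chebyshev's sum inequality gives $\sum_r w_r\log L_r\ge\kappa\sum_r\log L_r$. Since $L_r$ is comparable to $\rho_r/\delta$, the lemma follows. □

**Lemma 4.** *If $\gamma>k_1+k_2$, each class is a union of $\lesssim\prod_{r\le J}(\rho_r/\rho_J)^\gamma$ sets of diameter $\lesssim\rho_J$.*

**Proof.** Apply Gaussian elimination with complete pivoting to $W_1=W$. Thus $(i_r,j_r)$ locates an entry of $W_r$ of largest modulus $p_r$, and, with $0/0=0$,

$$W_{r+1}=W_r-\frac{W_r(\cdot,j_r)\,W_r(i_r,\cdot)}{W_r(i_r,j_r)}.$$

We have $p_{r+1}\le2p_r$. If $p_r>0$, the $r\times r$ submatrix of $W$ on the first $r$ pivot rows and columns factors as $V\operatorname{diag}(\pm p_1,\dots,\pm p_r)V'$. Here $V,V'$ are unit triangular with entries of modulus at most one, so their inverses are bounded. Hence $\sigma_r\gtrsim\min_{j\le r}p_j\gtrsim p_r$. In all cases, $\|W_r\|\lesssim\rho_r$.

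Split the class into boundedly many parts according to the pivot positions. Suppose that $W-W_r$ varies by $O(\rho_J)$ on a part, as it trivially does for $r=1$. On that part,

$$Z=X+(W-W_r)+W_r$$

lies in a ball of radius $O(\rho_r)$. By Definition 3, the part splits into $O((\rho_r/\rho_J)^\gamma)$ pieces on which row $i_r$ and column $j_r$ of $Z$ vary by $O(\rho_J)$. The same then holds for that row and column of $W_r$.

The map $(a,b,c)\mapsto ab/c$ is Lipschitz on $\{|a|,|b|\le|c|\}$. So $W-W_{r+1}$ varies by $O(\rho_J)$ on each piece. After $J-1$ rounds, $W-W_J$ varies by $O(\rho_J)$, and $\|W_J\|\lesssim\rho_J$ completes the proof. □

**Proof of Theorem 4.** The upper bounds hold for every linear map into $\mathbb R^{m_1m_2}$. For the lower bound, fix a rational $s\in(0,m_1m_2]$ and an integer $C$. Let $\mu'$ be the restriction of $\mu$ to the points $Z$ that satisfy $\mu(\mathcal B(Z,\rho))\le C\rho^s$ for all $\rho>0$.

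Take $\gamma=\kappa+\eta$ with $\eta>0$. By Lemmas 3 and 4, the contribution of one class to $\mathbb E\,\pi\mu'(\mathcal B(\pi X,\delta))$ is at most a constant times

$$\nu^{m_1}\rho_J^s\prod_{r\le J}\Big(\frac{\rho_r}{\rho_J}\Big)^{\kappa+\eta}\Big(\frac\delta{\rho_r}\Big)^\kappa\le\nu^{m_1}\rho_J^s\Big(\frac\delta{\rho_J}\Big)^{m_1m_2}\delta^{-J\eta}\le\nu^{m_1}\delta^{s-J\eta}.$$

Sum over the classes, apply Markov's inequality and the Borel–Cantelli lemma, and let $\eta\to0$. For each $X$, this gives $d(\pi\mu',\pi X)\ge s$ almost surely.

Since $\pi\mu'\le\pi\mu$, the differentiation theorem for measures [3] shows that the two measures have the same dimension at $\pi\mu'$-almost every point. By Fubini's theorem, $d(\pi\mu,\pi X)\ge s$ for almost every $(A,B)$ and $\mu'$-almost every $X$. Every point with $d(\mu,X)>s$ is included for some $C$, so a countable union over $s$ and $C$ proves the claim. The statement for sets follows from Frostman's lemma, as in Appendix A. □

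## Appendix C. Proof of Theorem 5

(a) Fix $(A,B)$ for which the conclusion of Theorem 2(a), or of Theorem 4, holds. An error requires another database image whose projection lies within $2\sigma\|\pi N\|$ of $\pi X_T$. Given $X_T$ and $N$, this has probability at most

$$\min\big\{1,\ L\,\pi\mu\big(\mathcal B(\pi X_T,2\sigma\|\pi N\|)\big)\big\}.$$

This tends to zero almost surely, because $d(\pi\mu,\pi X_T)>R$. Dominated convergence gives the result.

(b) Condition on the database. Replacing $A$ and $B$ by orthoprojectors of the same sizes whose row spaces contain theirs loses no information. The projected noise is then white, with density $O(\sigma^{-m_1m_2})$.

Fix $H\ge1$. By (A.9), the $H\sigma$-neighborhood of $\pi E_d$ has volume at most $C_H\sigma^{m_1m_2-f(d)}$, uniformly over orthoprojectors. Since the decision regions are disjoint, the probability of a correct decision is at most

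$$\Pr\{\|\pi N\|>H\}+C_H'\,\sigma^{-f(d)}/L.$$

Let $\sigma\to0$ and then $H\to\infty$. □

## Appendix D. Proof of Theorem 6

We use the notation of Appendix B. Choose $\eta>0$ so that $k_1+k_2<\kappa-\eta$ and the Assouad dimension of $E$ is less than $m_1m_2-\eta$. By Lemma 4, each class contains a $\delta$-net of size

$$\lesssim(\rho_J/\delta)^{m_1m_2-\eta}\prod_{r\le J}(\rho_r/\rho_J)^{\kappa-\eta}\le(\delta/\rho_1)^\eta\prod_{r\le J}(\rho_r/\delta)^\kappa.$$

Fix an integer $H$. Consider the event that $\|\pi\|\le H$ and that $\pi Z=\pi X$ for some $Z\in E$ with $\sigma_1(Z-X)\ge1/H$. On this event, some net point $Z'$ in a class with $\rho_1\ge1/H$ satisfies $\|\pi(Z'-X)\|\le H\delta$.

By Lemma 3 and the union bound, the event has probability at most $C_H\nu^{m_1+J}\delta^\eta$. Letting $\nu\to\infty$ shows that it has probability zero. A union over $H$ finishes the proof. □
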